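# A Short Risk Analysis of Doubly Decomposing Nonparametric Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence rate that Imaizumi and Hayashi stated for nonparametric tensor regression with Gaussian process priors. The variational formula for relative entropy and two Gaussian integrals replace tests, sieves, metric entropy and small-ball estimates. The original proof treats the sample paths of the prior as bounded by a constant. We secure boundedness by clipping the paths at $\log n$, and obtain the stated rate at every temperature. A counterexample shows that the statement is false if the paths are left unrestricted.

## 1 Introduction

In *tensor regression*, a scalar response depends on an array $X_i\in\mathbb R^{I_1\times\dots\times I_K}$ through
$$Y_i=f^0(X_i)+\xi_i,\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ errors. Imaizumi and Hayashi (2016) introduced *additive-multiplicative nonparametric regression* (AMNR) for this problem. Their main theorem asserts that a posterior mean under Gaussian process (GP) priors has squared risk $O(n^{-2\beta/(2\beta+d)})$, where $\beta$ is the smoothness and $d=\max_kI_k$.

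Such bounds are usually reached in one of two ways. The testing approach, which they follow, needs a sieve, its metric entropy and a lower bound on prior mass. The PAC-Bayesian approach is shorter, but it needs a tempered likelihood and so excludes the Bayes posterior. We add one randomization step to the second approach, which removes this restriction.

The original statement needs a correction. Its proof takes a product of norms of GP sample paths, called $C_k$ there, to be a deterministic constant. It is in fact an unbounded random variable, and the gap cannot be closed. Our results are as follows.

- With the paths clipped at $\log n$, the stated rate holds at every temperature. For a tempered likelihood no clipping is needed.
- For the Bayes posterior with unclipped paths, the stated rate can fail.

The proof of the rate is Appendix A. Appendix C serves only to justify the correction.

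## 2 The AMNR Model

Each input comes with a CP decomposition
$$X=\sum_{r=1}^R\lambda_r\,x_r^{(1)}\otimes\dots\otimes x_r^{(K)},$$
where $x_r^{(k)}$ lies on the unit sphere of $\mathbb R^{I_k}$. We take $I_k\ge2$, since an order of length one can be deleted. An AMNR function is
$$f^*(X)=\sum_{m=1}^{M^*}\sum_{r=1}^R\lambda_r\prod_{k=1}^Kf_m^{(k)}(x_r^{(k)}),\tag{1}$$
and the $f_m^{(k)}$ are its *local functions*. We write $f_M^*$ for the sum over $m\le M$, and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

## 3 Clipped GP Estimator

Give the $MK$ local functions independent Matérn priors of smoothness $\beta$ and unit variance. In order $k$, the kernel has spectral density proportional to $(1+|\cdot|^2)^{-\beta-I_k/2}$ on $\mathbb R^{I_k}$. Call the joint prior $\pi$.

For a draw $W$ from $\pi$, let $G_B[W]$ be the function (1) with $M$ terms, after each local function has been clipped to $[-B,B]$. At temperature $T>0$, set
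$$\rho(dW)\propto\exp\Big(-\frac1T\sum_i\big(Y_i-G_B[W](X_i)\big)^2\Big)\pi(dW),\qquad \hat f_n=\int G_B[W]\,\rho(dW).$$
The original estimator has $B=\infty$. Its description by Bayes' rule corresponds to $T=2\sigma^2$, while its displayed formula has $T=\sigma$. We cover both temperatures, through two settings:

- **(i)** $T>0$ is arbitrary and $B=\log n$;
- **(ii)** $T>2\sigma^2$ and $B=\infty$.

**Remark.** The level $\log n$ uses no knowledge of the truth. The prior probability that it alters a given local function is $O(e^{-c\log^2n})$.

## 4 Theoretical Analysis

The original paper does not fix a norm on the local functions or a law for the inputs. We cover both the Hölder and the Sobolev reading of its smoothness condition.

**Assumption 1.** For constants $\Lambda,B_0\ge1$, we have $\sum_r\lambda_{r,i}^2\le\Lambda^2$ and $|f_m^{(k)}|\le B_0$. In addition, one of the following holds.

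- (a) The inputs are arbitrary, and the local functions lie in a fixed ball of the Hölder space $C^\beta$.
- (b) The inputs are random and independent of the errors, the $x_{r,i}^{(k)}$ have uniformly bounded densities on the sphere, and the local functions lie in a fixed ball of the Sobolev space $H^\beta$.

Constants $C,c$ never depend on $n$, $M$ or $B$.

### 4.1 Estimation with Finite $M^*$

**Theorem 1.** Let $M=M^*<\infty$ and $f^0=f^*$. Under Assumption 1, in either setting and for all $n\ge2$,
$$E\|\hat f_n-f^*\|_n^2\le Cn^{-2\beta/(2\beta+d)}.$$

We prove more. For every $f^0$, $M$ and $T$, and every finite $B\ge B_0$,
$$E\|\hat f_n-f^0\|_n^2\le C\,E\|f^0-f_M^*\|_n^2+CM^2B^{2K-2}n^{-2\beta/(2\beta+d-1)}.\tag{2}$$
In setting (ii), (2) holds with the power of $B$ deleted. The exponent improves on the original one because the spheres have dimension at most $d-1$. This gain absorbs the logarithms.

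### 4.2 Estimation with Infinite $M^*$

**Assumption 2.** For some $\gamma>0$ and all $M$, $E\|f^*-f_M^*\|_n^2\le CM^{-2\gamma}$.

**Theorem 2.** Let $f^0=f^*$ and $M\asymp n^{\beta/((2\beta+d)(1+\gamma))}$. Under Assumptions 1 and 2, in either setting,
$$E\|\hat f_n-f^*\|_n^2\le C\big(n^{-2\beta/(2\beta+d)}\big)^{\gamma/(1+\gamma)}.$$

Here we follow the original proof, which differs from the printed statement in two places. First, the printed $M$ tends to zero, whereas the proof uses the value above. Second, the printed hypothesis is that the $m$th term is $O(m^{-\gamma})$, whereas the proof uses a tail bound of order $M^{-\gamma}$. Summing the termwise bound gives only $M^{1-\gamma}$, and we do not claim the displayed rate from termwise decay.

### 4.3 Estimation without Clipping

**Theorem 3.** Let $\sigma>0$, $T=2\sigma^2$, $B=\infty$ and $M=M^*=1$. There exist $\beta,K,R,I_k$, infinitely differentiable local functions, and a fixed sequence of inputs satisfying Assumption 1(a), such that with $f^0=f^*$,
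$$\limsup_{n\to\infty}\,n^{2\beta/(2\beta+d)}E\|\hat f_n-f^*\|_n^2=\infty.$$
The inputs have positive weights and essentially unique CP decompositions.

At $\sigma=1/2$ we have $\sigma=2\sigma^2$, so the example refutes both readings of the original estimator.

## 5 Related Work

### 5.1 Testing arguments

The original proof rests on Ghosal, Ghosh and van der Vaart (2000) and on van der Vaart and van Zanten (2008). It thereby relies on tests, Borell's inequality and small-ball probabilities, and it needs a further step from contraction to expected risk.

### 5.2 PAC-Bayesian bounds

The closest work on the model is Kanagawa et al. (2016), who obtain minimax rates for sums of products of GPs. Suzuki (2012) used PAC-Bayesian bounds to simplify the analysis of GP regression. We claim no novelty for the device of bounding the functions.

Part (ii) of Lemma 1 is the known bound for tempered posteriors; see Zhang (2006) and Dalalyan and Tsybakov (2008). Flynn (2025) gives a log-determinant version for ordinary GP regression with $T>2\sigma^2$. The step we add is part (i), which handles any Lipschitz image of a Gaussian prior at any temperature.

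### 5.3 Other studies

Inequality (4) below is from Russo and Zou (2016) and Xu and Raginsky (2017). Applying it at two resolutions is a one-step form of the chaining of Asadi, Abbe and Verdú (2018). Log-determinants as a measure of GP complexity appear in Seeger, Kakade and Foster (2008), and Iwazaki (2025) bounds them with spherical harmonics.

Theorem 3 exploits the transition of Baik, Ben Arous and Péché (2005). Its proof uses a second-moment computation as in Montanari, Reichman and Zeitouni (2015), and the derivative identity of Verdú (2010).

## 6 Conclusion and Discussion

The AMNR rate reduces to one finite-dimensional inequality and the eigenvalue decay of the kernel. Some condition beyond those originally stated is unavoidable. Our counterexample uses a very large $K$ and a special design, however. We do not settle whether the unclipped Bayes estimator attains the rate for small $K$ or for regular random designs.

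## Appendix A. Proof of Theorem 1

We use the variational formula
$$\int g\,d\mu\le \mathrm{KL}(\mu\|\mu_0)+\log\int e^g\,d\mu_0,\tag{3}$$
with equality when $d\mu\propto e^g\,d\mu_0$. Mutual information obeys data processing, and $I(U;V)\le E\,\mathrm{KL}(P_{V|U}\|\mu_0)$ for any fixed $\mu_0$.

Let $\xi\sim N(0,\sigma^2I_n)$, and let $v$ be any square-integrable random vector. Apply (3) to the law of $\xi$ given $v$, with $g=2\langle\xi,v\rangle/s$. This gives
$$2E\langle\xi,v\rangle\le s\,I(\xi;v)+\frac{2\sigma^2}{s}E|v|^2\qquad(s>0).\tag{4}$$

**Lemma 1.** Let $\pi=N(0,\Sigma)$ on $\mathbb R^N$, let $u:\mathbb R^N\to\mathbb R^n$ lie in $L^2(\pi)$, and let $\rho(dw)\propto e^{-|\xi-u(w)|^2/T}\pi(dw)$. For a probability measure $q$ not depending on $\xi$, put
$$r=E\int|u|^2d\rho,\qquad S=\int|u|^2dq+T\,\mathrm{KL}(q\|\pi).$$

- (i) If $u$ is $\sqrt a$-Lipschitz, then $r\le2S+C(\sigma,T)\log\det(I+a\Sigma)$.
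- (ii) If $T>2\sigma^2$, then $r\le S/(1-2\sigma^2/T)$.

*Proof.* Draw $w$ from $\rho$, and put $D=E\,\mathrm{KL}(\rho\|\pi)$, so that $I(\xi;w)\le D$. By (3), $\rho$ minimizes $\int|\xi-u|^2d\mu+T\,\mathrm{KL}(\mu\|\pi)$ over $\mu$. Comparison with $\pi$ shows that $r$ and $D$ are finite. Comparison with $q$ gives
$$r+TD\le S+2E\langle\xi,u(w)\rangle.\tag{5}$$
Now (4) with $s=T$ proves (ii).

For (i), rescale $w$ so that $a=1$. For $t\ge1$, let
$$\pi_t=N(0,t\Sigma),\qquad \ell=\log\det(I+t\Sigma),\qquad Q(w)=\tfrac12w^\top(I+t\Sigma)^{-1}w.$$
Diagonalizing $\Sigma$ gives
$$\int e^{-|w'-w|^2/2}\,\pi_t(dw')=e^{-\ell/2-Q(w)},\qquad\int e^{tQ}\,d\pi=e^{\ell/2}.$$
Given $(\xi,w)$, draw $w'$ from the law proportional to $e^{-|w'-w|^2/2}\pi_t(dw')$. The first integral and the equality case of (3) give
$$\tfrac12E|w-w'|^2+E\,\mathrm{KL}(P_{w'|w}\|\pi_t)=\ell/2+EQ(w)=:\Delta.$$
Hence $E|w-w'|^2\le2\Delta$ and $I(\xi;w')\le I(w;w')\le\Delta$. The second integral and (3) give $tEQ(w)\le D+\ell/2$, so
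$$\Delta\le D/t+\ell.$$

Since $I(\xi;w,w')=I(\xi;w)\le D$, inequality (4) with $s=T/2$ and with $s=8\sigma^2$ yields
$$2E\langle\xi,u(w)-u(w')\rangle\le\tfrac T2D+\tfrac{8\sigma^2}{T}\Delta,$$
$$2E\langle\xi,u(w')\rangle\le8\sigma^2\Delta+\tfrac14E|u(w')|^2\le8\sigma^2\Delta+\tfrac r2+\Delta.$$
Put $b=1+8\sigma^2+8\sigma^2/T$. Then (5) becomes
$$r/2+TD/2\le S+b(D/t+\ell).$$
Taking $t=1+2b/T$ removes $D$. Finally, $\ell\le t\log\det(I+\Sigma)$. ∎

We next evaluate these terms for one local function. Put $\kappa=(d-1)/(2\beta+d-1)$.

**Lemma 2.** Let $f$ be a local function of order $k$. Let $v\in\mathbb R^{Rn}$ be its values at the points $x_{r,i}^{(k)}$, and let $\Sigma$ be their Gram matrix. For every $a\ge1$,
$$\log\det(I+a\Sigma)\le C(an)^\kappa.$$
Moreover, there is a Gaussian measure $q$, depending on the inputs but not on the errors, with
$$E\Big[a\int|w-v|^2\,q(dw)+\mathrm{KL}(q\|N(0,\Sigma))\Big]\le C(an)^\kappa.$$
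The second moments of its coordinates are at most a constant $B_1^2\ge B_0^2$ that does not depend on $a$.

*Proof.* Let $\nu=I_k-1$ and $J=(an)^{1/(2\beta+\nu)}$, so that $J^\nu\le(an)^\kappa$. We use two standard facts about the sphere.

- The restricted kernel has reproducing kernel Hilbert space $\mathcal H=H^{\beta+\nu/2}$, with equivalent norms (Fuselier and Wright, 2012, Theorem 5). By rotation invariance it therefore equals $\sum_l\tau_lP_l$, with $\tau_l\asymp(1+l)^{-2\beta-\nu}$. Here $P_l$ is the projection kernel onto the $N_l\le C(1+l)^{\nu-1}$ harmonics of degree $l$, and $P_l(x,x)=N_l$.
- There are polynomials $h_j$ of degree at most $2^{j+1}$ with $\|h_j\|_\infty\le C\|f\|_\infty$ and $\|f-h_j\|\le C2^{-j\beta}$. The last norm is uniform in case (a) and $L^2$ in case (b). This is Jackson's theorem for de la Vallée Poussin means (Dai and Xu, 2013, Chapters 2 and 4).

The Gram matrix of $P_l$ has rank at most $N_l$ and trace $RnN_l$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices and $\log$ is concave,
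$$\log\det(I+a\Sigma)\le\sum_lN_l\log(1+aRn\tau_l)\le CJ^\nu\int_0^\infty x^{\nu-1}\log(1+Cx^{-2\beta-\nu})\,dx\le CJ^\nu.$$

Choose $j$ with $2^j\le J<2^{j+1}$. We have $\|h_i-h_{i-1}\|_{\mathcal H}\le C2^{i(\beta+\nu/2)}2^{-i\beta}$, so summation gives $\|h_j\|_{\mathcal H}^2\le CJ^\nu$. The vector $h$ of values of $h_j$ satisfies $aE|h-v|^2\le CanJ^{-2\beta}=CJ^\nu$.

Take $q=N(h,\Sigma(I+a\Sigma)^{-1})$. Its coordinates have bounded means and variances at most one. The Gaussian formula for relative entropy gives
$$\mathrm{KL}(q\|N(0,\Sigma))\le\tfrac12\|h_j\|_{\mathcal H}^2+\tfrac12\log\det(I+a\Sigma).$$
Also $a\operatorname{tr}\Sigma(I+a\Sigma)^{-1}\le\log\det(I+a\Sigma)$. These bounds prove the claim. ∎

*Proof of Theorem 1.* Condition on the inputs. Let $w$ list the values of all $MK$ processes at the points $x_{r,i}^{(k)}$, and let $v$ list the true values. Put
$$u(w)=\big(G_B[W](X_i)-f^0(X_i)\big)_{i\le n}.$$
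Then $|u(v)|^2=n\|f_M^*-f^0\|_n^2$. By Jensen's inequality, $nE\|\hat f_n-f^0\|_n^2\le r$.

For finite $B$, change the factors of each product one at a time and apply Cauchy–Schwarz. This gives
$$|u(w)-u(\tilde w)|^2\le a|w-\tilde w|^2,\qquad a=\Lambda^2MKB^{2K-2}.$$
Let $q$ be the product of the $MK$ measures of Lemma 2. The prior covariance is block diagonal. Lemmas 1(i) and 2, averaged over the inputs, therefore give
$$nE\|\hat f_n-f^0\|_n^2\le CE|u(v)|^2+CMK(an)^\kappa.$$
Since $a^\kappa\le a$, this proves (2).

In setting (ii), define $a$ with $B_1$ in place of $B$. The factors of each product are independent under $q$, so the same expansion gives $\int|u(w)-u(v)|^2dq\le a\int|w-v|^2dq$. Lemma 1(ii) now proves (2).

Finally,
$$(\log n)^{2K-2}n^{-2\beta/(2\beta+d-1)}\le Cn^{-2\beta/(2\beta+d)}.$$
The finitely many $n$ with $\log n<B_0$ affect only the constant, because the clipped estimator is bounded. ∎

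## Appendix B. Proof of Theorem 2

By (2) and the last display, the risk is at most $CM^{-2\gamma}+CM^2n^{-2\beta/(2\beta+d)}$. The chosen $M$ gives both terms the stated order. ∎

## Appendix C. Proof of Theorem 3

Rescaling the weights reduces the problem to $\sigma=1$. Take
$$I_k=2,\qquad\beta=65/2,\qquad K=10^6,\qquad R=(17K)^2.$$
Every true local function is a smooth $\phi$ that equals $1$ on an arc $\Gamma_1$ and $0$ on an arc $\Gamma_0$. Both arcs lie in the open right half circle.

We extend any finite list of *old* inputs to a list of arbitrarily large length $n$, with weights at most one and
$$nE\|\hat f_n-f^*\|_n^2\ge cn^{1/32}.$$
Since $1/32>2/67=d/(2\beta+d)$, repeating the extension proves the theorem. Constants may depend on the old list. Let $A$ be a large integer, and put $L=A^3$, $p=L^{800}$ and $\omega=p^{-1/8}$.

**Step 1: Nearly independent variables.** Fix distinct new points $x\in\Gamma_1$ and $x',x''\in\Gamma_0$. For the process $W_k$ of order $k$, write
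$$e_k=W_k(x),\qquad u_k=W_k(x')/A,\qquad\bar u_k=W_k(x'')/A.$$
On disjoint subarcs of $\Gamma_0$, form finite differences of $W_k$ of order $33$. Take $p$ of them with angular step $p^{-2}$ and $L$ with step $L^{-2}$. Normalize them to unit variance, and call them $g_{k,i}$ and $z_{k,j}$ respectively.

The kernel is an exponential times a polynomial in the distance, and its first odd Taylor term has degree $65$. Its $66$th derivative in the angle is thus a nonzero multiple of $\delta_0$ plus a bounded function. A difference of step $h$ integrates the $33$rd derivative against a nonnegative spline of mass $h^{33}$ and squared $L^2$ norm $\asymp h^{65}$. Hence its variance is $\asymp h^{65}$. Its correlation is $O(\sqrt{hh'})$ with another difference of step $h'$, and $O(\sqrt h)$ with a point value. The steps sum to $o(1)$, so these correlations vanish in Frobenius norm.

Modify $\pi$ to $\pi'$ by making the normalized differences i.i.d. and independent of the values at $x,x',x''$ and the old points. Keep the law of those values, and the conditional law of the paths given all these variables. The Gaussian $\chi^2$ divergences in both directions tend to zero. By Cauchy–Schwarz,
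$$\pi(\mathcal E)^2\le2\pi'(\mathcal E),\qquad\pi'(\mathcal E)^2\le2\pi(\mathcal E)\tag{6}$$
for every event $\mathcal E$. The same holds for the induced laws of the data.

Let $\mathcal B$ be the event that $\max_k\|W_k\|_\infty\le\sqrt L$ and $\max_j|z_{1,j}|\ge1$. Gaussian tails and (6) give $\pi'(\mathcal B^c)\le e^{-cL}$.

**Step 2: The inputs.** Any sum of at most $R$ terms $\lambda\prod_kW_k(x_k)$ is the model mean at some input. Put $e=\prod_{k\ge2}e_k$ and $u=\prod_{k\ge2}u_k$. Observe each of the following *controls* $p$ times:
$$e_1e,\qquad(u_1+e_1)u,\qquad W_1(y)(e+u),\qquad A^K(u_k+\bar u_k)\prod_{l\ne k}u_l.$$
Here $y$ runs over the nodes of the $z_{1,j}$, and $k\le K$. The true value of the first control is $1$, and all others are $0$.

Split the orders into halves $S$ and $S'$. Define
$$G_i=\sqrt{2/K}\sum_{k\in S}g_{k,i}\prod_{l\in S\setminus\{k\}}u_l,$$
define $H_j$ likewise from $S'$, and put $\eta=p^{-1/2}GH^\top$. Each $\eta_{ij}$ expands into $R$ terms $\alpha W_k(y)W_l(y')\prod_{m\ne k,l}u_m$ with $|\alpha|\le Cp^{130}$. In each term with $\alpha<0$, replace one $u_m$ by $-\bar u_m$, and call the result $\tilde\eta_{ij}$.

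For a parameter $s\in[1-\omega,1+\omega]$, observe each $s\tilde\eta_{ij}$ once. This gives a $p\times p$ response matrix $Y$ with true mean zero. All weights lie in $[0,1]$, and $n\asymp p^2$.

Suppose that $\mathcal B$ holds, that $|u_1u|\ge1/2$, and that the controls of the last type are at most $1$ in modulus. Then $1/|u_ku_l|\le2A^{K/2}$, so each replacement changes a term by at most $Cp^{130}LA^{-K/2}$. Consequently
$$\|\tilde\eta-\eta\|_F\le1/p.\tag{7}$$

Let $P_0$ be the true law of the data, which does not depend on $s$. Let $m_s$ and $m_s'$ be the laws of the data under $\pi$ and $\pi'$, and put $Z_s=dm_s/dP_0$.

**Step 3: The case $s=1+\omega$.** Let $\mathcal A$ be the event that $\|Y\|_{op}\le(2+\omega^3)\sqrt p$ and that each control has sample mean within $p^{-1/3}$ of its true value. A standard Gaussian $p\times p$ matrix $\Xi$ satisfies $P(\|\Xi\|_{op}>2\sqrt p+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus $P_0(\mathcal A^c)\le e^{-L}$.

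Now work under $m_s'$, discarding events of total probability $e^{-cL}$. On $\mathcal A$, the event $\mathcal B$ holds and the controls are within $2p^{-1/3}$ of their true values. Some node has $|W_1(y)|\ge cL^{-65}$. The identity
$$u_1u-1=(u_1+e_1)u-e_1(e+u)+(e_1e-1)$$
then gives $|u_1u-1|\le CL^{66}p^{-1/3}\le p^{-1/4}$, so (7) applies.

Given the $u_k$, the vectors $G$ and $H$ are independent isotropic Gaussians. By the AM–GM inequality, their coordinate standard deviations have product at least $|u_1u|^{1-2/K}\ge1-p^{-1/4}$. Given also $G$, the columns of $s\eta+\Xi$ are i.i.d. Gaussian, with identity covariance apart from one eigenvalue $1+\theta$. Concentration of $|G|^2$ gives $\theta\ge1+\omega$.

By Householder bidiagonalization (Bloemendal and Virág, 2013), $\|s\eta+\Xi\|_{op}$ is distributed as the top eigenvalue of a weighted path. Its edge weights are
$$\sqrt{1+\theta}\,\chi_p,\ \chi_{p-1},\ \chi_{p-1},\ \chi_{p-2},\ \dots$$
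With $J=\lceil8/\omega\rceil$, the first $J$ chi variables exceed $(1-\omega^3)\sqrt p$, apart from a discarded event.

Use the test vector $v_0=1/\sqrt2$, $v_j=(1-j/J)_+$ for $j\ge1$. For the weights $\sqrt{2+\omega},1,1,\dots$, its quadratic form exceeds $2|v|^2$ by
$$2\big(\sqrt{1+\omega/2}-1\big)(1-1/J)-1/J\ge\omega/4.$$
Since $|v|^2\le J$, we get $\|s\eta+\Xi\|_{op}\ge(1-\omega^3)(2+\omega^2/40)\sqrt p$. By (7), this contradicts $\mathcal A$.

Hence $m_s'(\mathcal A)\le e^{-cL}$, and (6) gives the same bound for $m_s$ with a smaller $c$. Markov's inequality on $\mathcal A$ yields, for some $c_1>0$,
$$P_0(Z_{1+\omega}>e^{-c_1L})\le2e^{-c_1L}.\tag{8}$$

**Step 4: The case $s=1-\omega$.** Let $\mathcal C$ be the event that

- the values at the old points are within $A^{-2K}$ of those of $\phi$;
- each of $e_k$, $-u_k$ and $\bar u_k$ is within $A^{-2K}$ of $1$;
- $|G||H|\le(1+\omega/2)p$.

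Then $\pi'(\mathcal C)\ge e^{-CA^2}$, and hence $\pi'(\mathcal B^c\mid\mathcal C)\to0$. On $\mathcal B\cap\mathcal C$, the mean vector is within $o(1)$ of the vector that has $s\eta$ in the matrix block and the true means elsewhere. So the law of the data given $\mathcal C$ is within $o(1)$, in total variation, of the mixture $m''$ with these simpler means.

Given $\mathcal C$, the directions of $G$ and $H$ are uniform, independent of each other and independent of the lengths. The even moments of $\sqrt p$ times a coordinate of a uniform unit vector are at most those of $N(0,1)$. For an independent copy $\eta^\dagger$ and independent standard normals $\zeta,\zeta'$, it follows that
$$\int\Big(\frac{dm''}{dP_0}\Big)^2dP_0=Ee^{s^2\langle\eta,\eta^\dagger\rangle}\le Ee^{(1-\omega/2)\zeta\zeta'}\le2\omega^{-1/2}.$$
Any event $\mathcal E$ with $P_0(\mathcal E^c)\le\sqrt\omega/8$ therefore has $m''(\mathcal E)\ge1/2$. By (6), it has $m_s(\mathcal E)\ge e^{-C_1A^2}$. This fails for $\mathcal E=\{Z_s<e^{-C_1A^2}\}$, so
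$$P_0(Z_{1-\omega}\ge e^{-C_1A^2})>\sqrt\omega/8.\tag{9}$$

**Step 5: The risk.** Obtain the data at $1-\omega$ from those at $1+\omega$ by shrinking $Y$ and adding independent noise. Under $P_0$, the ratio $V=Z_{1+\omega}/Z_{1-\omega}$ then has mean one. Since $L\gg A^2$, (8) and (9) give $P_0(V\le1/2)\ge\sqrt\omega/9$. For $F(s)=-E\log Z_s$, we obtain
$$F(1+\omega)-F(1-\omega)=E(V-1-\log V)\ge c\sqrt\omega.$$

Write $\langle\cdot\rangle_s$ for the posterior mean. Differentiation and Gaussian integration by parts give
$$F'(s)=E\big\langle s\|\tilde\eta\|_F^2-\operatorname{tr}(\Xi^\top\tilde\eta)\big\rangle_s=sE\|\langle\tilde\eta\rangle_s\|_F^2.$$
Thus $sF'(s)\le nE\|\hat f_n-f^*\|_n^2$. For some $s$ in the interval, the right side is at least $c\omega^{-1/2}\asymp n^{1/32}$.

Finally, pad each new input to $R$ terms, and perturb it slightly to have positive weights and generic factors. By Fatou's lemma, a small enough perturbation retains half of the risk. Grouping the orders into three nearly equal blocks then gives three linearly independent families of $R$ vectors. By Kruskal (1977), the decomposition is unique up to order and signs, and the right half circle fixes the signs. ∎
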